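# Tight Counterfactual Bounds Shrink Exponentially with Confounding Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The tight bound on a non-identifiable causal query is the solution of a polynomial program. That description does not say how wide the bound is, and the program is out of reach for large confounded components. We show that the width is governed by a distance in the causal diagram: the length $r$ of the shortest confounding path from a treatment to one of its children. In a diagram of bounded degree, if the data are sufficiently predictable and have overlap, the tight bound lies within $e^{-\Omega(r)}$ of an explicit formula, however large the diagram is. No restriction is placed on the unobserved confounders. Exponential decay is the best possible rate in every diagram, and it can fail without predictability. When the strength of confounding is limited instead, the width is controlled by site percolation and undergoes a phase transition. For arbitrary interventional queries and arbitrary collections of experiments, we bound the order at which the width vanishes, from above and below, in terms of the smallest radius at which the identification algorithm fails.

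## 1 Introduction

This paper asks how much a causal diagram and data leave undetermined about a query that they fail to identify. The question arises whenever many variables are linked by unobserved common causes. For example, take a treatment $X$, an outcome $Y$ and a chain of covariates,

$$X\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_{r-1}\leftrightarrow Y,\qquad X\to Y. \tag{1}$$

Each $\leftrightarrow$ is a separate unobserved confounder, and the $W_j$ affect $Y$ through a tree of unconfounded mediators. The effect of $X$ on $Y$ is non-identifiable for $r=1$ and for $r=100$ alike. Is it equally uncertain in the two cases?

Identification theory gives a yes-or-no answer. The effect of a variable on all other variables is identifiable exactly when no confounding path joins it to one of its children (Tian and Pearl 2002). Complete algorithms exist for general interventional queries, from observations (Shpitser and Pearl 2006; Huang and Valtorta 2006) and from experiments (Lee, Correa and Bareinboim 2019; Kivva et al. 2022). Their verdict ignores the size of the obstruction.

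Partial identification replaces the verdict by an interval (Manski 1990; Balke and Pearl 1997). Zhang, Tian and Bareinboim (2021) proved that unobserved variables can be taken finite in any diagram with discrete observed variables, so that the tight interval solves a polynomial program; see also Duarte et al. (2024). The number of latent states in this program grows exponentially with the size of a confounded component. The program does not reveal which features of the diagram make the interval narrow.

We exhibit such a feature, and make four contributions. (1) We define the *conflict distance* of an intervention and a closed-form approximation to its counterfactual distribution. Under conditions on the data alone, every compatible model agrees with this formula up to an error exponentially small in the distance. (2) Under a limit on the strength of confounding, we bound the same error by a percolation quantity. (3) We prove a graded version of the completeness theorem for identification from arbitrary experiments. (4) We show that the exponential rate cannot be improved, and that decay stops at a finite strength of confounding.

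### 1.1 Preliminaries

The observed variables $\mathbf V=\{V_1,\dots,V_n\}$ are listed in a topological order, and we identify $V_j$ with $j$. Each takes at most $q$ values. For a set $S$ we write $S_{<j}=\{l\in S:l<j\}$. The total variation distance is denoted by $\|\cdot\|$.

A *structural causal model* (SCM) $M$ generates each $V_j$ as a function of its observed parents $PA_j$ and of some mutually independent exogenous variables with arbitrary domains. Its *causal diagram* $\mathcal G$ records the permitted arguments, and a function may ignore some of them. An exogenous variable with at least two children is a *confounder*, and $U$ denotes the vector of confounders. Averaging over the other exogenous variables gives kernels $K_j(v_j\mid pa_j,u)$, each depending only on the confounders of $j$. For $S\subseteq\mathbf V$, the *c-factor* is

$$Q[S](v)=\mathbb E\prod_{j\in S}K_j(v_j\mid pa_j,U).$$

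The observational distribution is $P=Q[\mathbf V]$, and $P(v_j\mid \mathrm{do}(pa_j))=Q[\{j\}]$.

The *confounding graph* $\mathcal H$ joins two observed variables when they share a confounder. Paths, neighbors, components, balls and the distance $d$ all refer to $\mathcal H$. We write $b(\ell)$ for the largest size of a ball of radius $\ell$. The diagram has *degree at most $\Delta$* if each observed variable has at most $\Delta$ parents, $\Delta$ children, $\Delta$ confounders and $\Delta$ neighbors. In that case $b(\ell)\le(\Delta+1)^\ell$.

## 2 Approximate Counterfactual Identification

Fix a set $\mathbf X$ of $m$ treatments. An *intervention* $\pi$ assigns constants to some of the edges leaving $\mathbf X$ (Shpitser and Tchetgen Tchetgen 2016). A child reads the constant along such an edge, and reads its parent's value along any other edge. The treatments themselves still take their natural values. Writing $pa_j^\pi(v)$ for the inputs that $j$ reads, the resulting distribution is

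$$P_M^\pi(v)=\mathbb E\prod_j K_j\big(v_j\mid pa^\pi_j(v),U\big).$$

Assigning $\mathbf x$ to all outgoing edges gives $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ as a marginal. For one treatment it also gives the counterfactual $P(Y_x=y,X=x')$. Assigning different constants to different edges gives the path-specific counterfactuals of mediation analysis.

The data include $P$ and possibly some experimental distributions. An SCM is *compatible* if it has diagram $\mathcal G$ and reproduces the data. The *tight bound* for an event $E$ is given by

$$\min/\max\quad P_M^\pi(E)\qquad\text{over all compatible }M. \tag{2}$$

This is the problem that Zhang, Tian and Bareinboim reduce to polynomial programming. We locate its solution without solving it.

### 2.1 Conflict Distance

An intervention makes different mechanisms see different values of the same treatment. The next definition measures how far apart these mechanisms are.

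**Definition 1.** A *port* of a treatment $X$ is a pair $(X,j)$, where $j$ is $X$ or a child of $X$. Its *label* is the constant assigned to the edge $X\to j$ if there is one, and "natural" otherwise. Two ports of the same treatment *conflict* if their labels differ. The *conflict distance* $r$ is the least value of $d(j,j')$ over conflicting ports $(X,j)$ and $(X,j')$.

We write $T$ for the set of treatments and their children. For $\mathrm{do}(\mathbf x)$, $r$ is the length of the shortest confounding path from a treatment to one of its own children.

**Definition 2.** For each variable $i$ and treatment $X$, select a port $(X,j)$ with $j$ nearest to $i$, breaking ties arbitrarily. Given a prefix $h=v_{<i}$, let $\phi_i(h)$ be obtained by overwriting each treatment in $h$ with the label of its selected port, whenever that label is a constant. The *nearest-port formula* is the distribution

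$$\widehat P(v)=\prod_{i=1}^n P\big(v_i\mid\phi_i(v_{<i})\big). \tag{3}$$

Conditionals given null events are chosen arbitrarily.

In the front-door diagram $X\to W\to Y$, $X\leftrightarrow Y$, we have $r=\infty$. There (3) is $P(x')P(w\mid x)P(y\mid x',w)$, which yields the front-door formula. In diagram (1), with covariates and mediators listed first, it yields adjustment for those variables. In general, $\widehat P$ can be sampled in one forward pass.

Like those classical formulas, (3) needs overlap. For $\Lambda\ge1$, call a prefix $h=v_{<i}$ *$\Lambda$-good* if $\widehat P(h)\le\Lambda P(\phi_i(h))$, and put

$$\beta(\Lambda)=\widehat P(\text{some prefix is not $\Lambda$-good}).$$

This is a function of the data. In diagram (1), $\beta(\Lambda)=0$ whenever the propensity score of $x$ is at least $1/\Lambda$.

### 2.2 Bounding Counterfactuals from Predictable Data

**Theorem 1.** Fix $\Delta$, $q$ and a function $\bar b$ with $\log\bar b(\ell)=o(\ell)$. There exist $p>0$ and $\kappa<1$, and for each $m$ a constant $C$, with the following property. Let $\mathcal G$ have degree at most $\Delta$, and let $\pi$ have $m$ treatments and conflict distance $r$. Suppose that one of these conditions holds.

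- **(a) Rare events.** Each variable has a baseline value $0$, and for every $S\subseteq\mathbf V\setminus\mathbf X$,
$$P(V_j\ne0\text{ for all }j\in S)\le p^{|S|}.$$
- **(b) Predictable dynamics.** We have $b\le\bar b$, and there are functions $g_j$ such that for every $S\subseteq\mathbf V\setminus\mathbf X$,
$$P\big(V_j\ne g_j(V_{<j})\text{ for all }j\in S\big)\le p^{|S|}.$$
- **(c) Nearly deterministic responses.** For every $j\notin T$ and every $pa_j$, the data determine $P(\,\cdot\mid\mathrm{do}(pa_j))$, and this distribution of $V_j$ puts mass at least $1-p$ on one value.

Then every compatible SCM $M$ satisfies, for all $\Lambda\ge1$,

$$\|P_M^\pi-\widehat P\|\le\beta(\Lambda)+C\Lambda\kappa^{r}. \tag{4}$$

Both ends of the tight bound (2) are therefore this close to $\widehat P(E)$, for all events $E$ at once. The constants depend neither on $n$ nor on the size of the confounded components. The confounders may have any domain and any strength.

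Conditions (a) and (c) apply to every diagram of bounded degree. Condition (b) allows arbitrary dynamics with occasional surprises, on confounding graphs such as chains and lattices. None of the conditions requires the treatments to be rare or predictable.

The overlap term disappears if a single compatible model, such as the true one, has some noise at the ports.

**Corollary 1.** In the setting of Theorem 1, suppose that some compatible SCM has $K_j\ge\eta>0$ everywhere, for all $j\in T$. Then the tight bound (2), taken over *all* compatible SCMs, has width at most $12\,C\eta^{-|T|}\kappa^r$ for every event.

By comparison, Manski's natural bound on $P(y\mid \mathrm{do}(x))$ has width $P(X\neq x)$ at every distance. The improvement comes from the independence of different confounders, which is the constraint that makes (2) nonlinear. Merging the confounders of each component, as linear relaxations do, reduces every finite conflict distance to $1$.

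Theorem 1 is proved in Appendix A. The idea is that a conflict can matter only if conditioning on the observed variables creates dependence between distant confounders. Individual histories can do this at any distance, so no estimate uniform over histories is available. We compare two copies of the confounders and show that such histories have exponentially small total weight.

**Related work.** When $r=\infty$, (3) recovers the identification results of Tian and Pearl (2002) and their analogues for edge interventions. The belief that collider bias weakens along longer paths goes back at least to Greenland (2003). It has been examined for small diagrams and linear models (Lin et al. 2014; Ding and Miratrix 2015). Jiang, Wei and Kocaoglu (2023) bound the effect in a confounded treatment–outcome pair under an assumption on the entropy of the confounder. Sachs et al. (2023) give a class of diagrams for which (2) is linear, and Bellot (2026) characterizes linearity when each component has at most two confounders. Theorem 1 concerns components with many confounders, and we know of no earlier decay estimate for the tight nonparametric bound.

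The exchange of two copies along a cluster is a standard device in statistical mechanics (van den Berg 1993; Sheffield 2005; Gandolfi 2018). Decay of posterior correlations is known for specified noisy channels (Kudekar and Macris 2009; Polyanskiy and Wu 2020). In Theorem 1 the channels are unknown and may be noiseless, and only the distribution of their outputs is constrained.

## 3 Partial Identification under Limited Confounding

When the data are not predictable, one may limit the strength of confounding. We apply a risk-ratio form of Rosenbaum's (2002) sensitivity model to every mechanism.

**Definition 3.** An SCM is *$\Gamma$-bounded* if its kernels are positive and $K_j(v_j\mid pa_j,u)\le\Gamma K_j(v_j\mid pa_j,u')$ for all arguments.

In this section, tight bounds range over compatible $\Gamma$-bounded models. The effects of observed parents remain unrestricted.

### 3.1 A Percolation Bound

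Put $p_\Gamma=1-\Gamma^{-2}$. Declare each vertex of $\mathcal H$ open independently with probability $p_\Gamma$. Let $\mathcal C_j$ be the open cluster of $j$, which is empty if $j$ is closed.

**Theorem 2.** For every diagram, every intervention $\pi$ and every $\Gamma$-bounded SCM $M$,

$$\|P_M^\pi-\widehat P\|\le\sum_{j\in T}\mathbb E\,\big|\{i\in\mathcal C_j:d(i,j)\ge r/2\}\big|.$$

If $\mathcal H$ has maximum degree at most $\Delta$ and $\Delta p_\Gamma<1$, the right side is at most

$$\frac{|T|\,p_\Gamma\,(\Delta p_\Gamma)^{r/2}}{1-\Delta p_\Gamma}.$$

There is no overlap term and no dependence on domain sizes. When the components of $\mathcal H$ are paths, as in (1), the first bound decays exponentially for every finite $\Gamma$. The proof is in Appendix A.2.

### 3.2 Arbitrary Queries and Experiments

Now consider any query $P(\mathbf y\mid\mathrm{do}(\mathbf x))$ and any collection $\mathbb Z$ of subsets of $\mathbf V$. The data are the c-factors $Q[\mathbf V\setminus Z]$ for $Z\in\mathbb Z$, that is, the outcomes of all experiments on each $Z$. Observational data correspond to $Z=\emptyset$. Let $D$ consist of $\mathbf Y$ and its observed ancestors after $\mathbf X$ is deleted. The query is a marginal of $Q[D]$.

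A set is *reduced* by repeatedly deleting either a variable with no child in the current set or a connected component of the current set. The query is identifiable from positive data exactly when each component of $D$ can be obtained by reducing some $\mathbf V\setminus Z$ (Lee, Correa and Bareinboim 2019; Kivva et al. 2022). We run this test inside balls.

**Definition 4.** For $i\in D$, let $B$ be the ball of radius $\rho$ around $i$, and let $F_0$ be the component of $i$ in $D\cap B$. The query is *$\rho$-locally identifiable* if, for every $i\in D$, some $B\setminus Z$ with $Z\in\mathbb Z$ can be reduced to $F_0$.

Greedy deletion decides this in polynomial time (Appendix B.2).

**Theorem 3.** Let $\mathcal G$ have degree at most $\Delta$, and let $\Gamma=1+\delta$ with $0<\delta\le1$.

1. If the query is $\rho$-locally identifiable, its tight bound has width at most $C|D|\,\delta^{\sqrt{\rho+1}}$ for all data and all finite domains. Here $C$ depends only on $\Delta$ and $\rho$.
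2. Otherwise, there are data on four-valued variables and a value $\mathbf y$ for which the width is at least $c\,\delta^{b(\rho)}$. Here $c>0$ does not depend on $\delta$.

Define the *order* of the query as the supremum of all $k$ such that the worst-case width is $O(\delta^k)$ as $\delta\to0$. If $\rho^*$ is the least radius at which local identifiability fails, Theorem 3 gives

$$\sqrt{\rho^*}\ \le\ \text{order}\ \le\ (\Delta+1)^{\rho^*}.$$

Along any sequence of problems of bounded degree, the order thus tends to infinity if and only if $\rho^*$ does. The proof is in Appendix B.

## 4 Lower Bounds and Examples

Throughout this section there is one treatment $X$, the intervention is $\mathrm{do}(x)$, and all variables are binary. The propositions are proved in Appendix C.

**Example 1: Every diagram.** No diagram allows a rate faster than exponential.

**Proposition 1.** Let $\mathcal G$ be any diagram with finite conflict distance $r$.

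1. For each $p\in(0,1]$, there is a distribution satisfying condition (a), and the hypothesis of Corollary 1 with $\eta=p/4$, for which some tight bound has width at least $\frac14(p/2)^r$.
2. For each $\Gamma>1$, there is a distribution for which some tight bound over $\Gamma$-bounded models has width at least $\frac12\big(\frac{\Gamma-1}{\Gamma+1}\big)^{r+1}$.

For rare events and for weak confounding, the worst-case width is therefore $e^{-\Theta(r)}$, uniformly over diagrams of bounded degree.

**Example 2: A phase transition.** Take a box in $\mathbb Z^2$ with a confounder $U_z$ at each lattice point. Place an observed variable on each lattice edge, as a child of the confounders at its two ends. Add a treatment $X$ with confounder $U_0$, and a child $Y$ of $X$ with confounder $U_z$. The degree is at most $8$, and $r\to\infty$ as $|z|\to\infty$.

**Proposition 2.** There are $\Gamma<\infty$ and $c>0$ with the following property. For every sufficiently distant $z$ and every sufficiently large box, two $\Gamma$-bounded models have the same observational distribution and interventional distributions at distance at least $c$.

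For $\Gamma$ near $1$, Theorem 2 gives exponential decay on the same diagrams. Proposition 2 also shows that bounded degree, polynomial growth and positivity do not suffice for the conclusion of Corollary 1.

**Example 3: Typical large diagrams.** Fix a directed acyclic graph and a connected graph of pairwise confounders, both on $n$ vertices and of degree at most $\Delta$. Match their vertices by a uniformly random permutation. By Proposition 1, no variable with a child has an identifiable effect on the remaining variables.

For a given $X$, however, the chance that a child lies within distance $t$ is at most $\Delta(\Delta+1)^t/(n-1)$. Hence $r>\frac12\log_{\Delta+1}n$ with probability $1-O(n^{-1/2})$. For fixed $\Gamma$ with $\Delta p_\Gamma<1$, Theorem 2 then determines the effect to within $O(n^{-c})$ for some $c>0$.

## 5 Conclusion

A non-identifiable query can be almost determined by the data. For predictable data, and for weak confounding, the tight bound contracts exponentially in the conflict distance around a closed-form expression. Under weak confounding, the radius at which identification first fails also controls the order of the width for general interventional queries and experiments.

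Several limits remain. The threshold $p$ produced by our proof is very small, and we have not tried to optimize it. We do not know whether the growth condition in (b) can be dropped when the prediction error is small conditionally on every history. The exact order in Theorem 3 is open. Finally, queries that evaluate one mechanism at two inputs, such as the probability of necessity and sufficiency, are outside the scope of these results.

## A. On the Decay of Counterfactual Uncertainty

Appendix A.1 compares two posterior distributions of the confounders. Appendix A.2 applies the comparison one variable at a time and proves Theorem 2. Appendices A.3 and A.4 average over histories and prove Theorem 1 and Corollary 1.

### A.1 Exchanging Two Copies of the Confounders

Let $S$ be a set of variables, let $i\notin S$, and let $A\subseteq S$. For $j\in S$, let $K_j$ and $K_j'$ be $[0,1]$-valued functions of the confounders of $j$, with $K_j=K_j'$ for $j\notin A$. Suppose that $Z=\mathbb E\prod_jK_j$ and $Z'=\mathbb E\prod_jK_j'$ are positive. Let $\mu$ and $\mu'$ have densities $\prod_jK_j/Z$ and $\prod_jK_j'/Z'$ with respect to the law of $U$.

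For a set $J$ of confounders, let $(u^J,u'^J)$ be obtained from $(u,u')$ by exchanging the coordinates in $J$. Define

$$\underline K_j(u,u')=\min_J K_j(u^J)K_j'(u'^J).$$

This function is invariant under every exchange. Draw $(u,u')$ from $\mu\otimes\mu'$. Given this pair, declare each $j\in S$ *open*, independently, with probability

$$1-\frac{\underline K_j(u,u')}{K_j(u)K_j'(u')}.$$

Let $\mathcal E$ be the event that some path from $i$ to $A$ has all its vertices other than $i$ open.

**Lemma 1.** Every bounded function $F$ of the confounders of $i$ satisfies

$$|\mathbb E_\mu F-\mathbb E_{\mu'}F|\le(\sup F-\inf F)\Pr(\mathcal E).$$

*Proof.* Let $O$ be the open set. With respect to two independent copies of $U$, the joint density of $(u,u',O)$ is

$$\frac1{ZZ'}\prod_{j\in O}\big(K_j(u)K_j'(u')-\underline K_j\big)\prod_{j\in S\setminus O}\underline K_j. \tag{5}$$

Fix $O$ for which $\mathcal E$ fails. Let $I$ be the component of $i$ in $O\cup\{i\}$, and exchange all confounders of the vertices of $I$.

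An open vertex in $I$ lies outside $A$ and has all its confounders exchanged, so its factor is unchanged. An open vertex outside $I$ is not adjacent to $I$, so none of its confounders is exchanged. The factors of closed vertices are invariant.

The exchange thus preserves (5) and reverses the sign of $F(u)-F(u')$. These sets $O$ contribute zero to $\mathbb E[F(u)-F(u')]$, and the lemma follows. ∎

If each $K_j$ and $K_j'$ varies by a factor of at most $\Gamma$, then $\underline K_j\ge\Gamma^{-2}K_j(u)K'_j(u')$. In that case the open set is dominated by site percolation with parameter $p_\Gamma$.

### A.2 Comparing Conditional Distributions

Fix $M$, a variable $i$ and a prefix $h=v_{<i}$. Put $h'=\phi_i(h)$. For $j<i$, define

$$K_j(u)=K_j\big(h_j\mid pa^\pi_j(h),u\big),\qquad K_j'(u)=K_j\big(h'_j\mid pa_j(h'),u\big).$$

Then $Z=P^\pi_M(h)$ and $Z'=P(h')$.

Let $A_i\subseteq T$ consist of those $j<i$ for which some port $(X,j)$ conflicts with the port of $X$ selected for $i$. For $j\notin A_i$, the two factors have the same output and the same inputs, so $K_j=K_j'$. The inputs of $i$ also agree, because any port at $i$ is the selected one.

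If $(X,j)$ conflicts with the selected port $(X,j^*)$, then $r\le d(j,j^*)\le d(i,j)+d(i,j^*)\le2d(i,j)$. Hence

$$d(i,A_i)\ge r/2. \tag{6}$$

When $Z,Z'>0$, let $t_i(h)$ be the distance between the laws $P^\pi_M(\cdot\mid h)$ and $P(\cdot\mid h')$ of $V_i$. These laws are averages of the same kernel under $\mu$ and $\mu'$. Lemma 1, with $A=A_i$, gives

$$t_i(h)\le\Pr(\mathcal E). \tag{7}$$

Define

$$\varepsilon_M=\sum_i\sum_h\min(Z,Z')\,t_i(h),$$

omitting the terms with $\min(Z,Z')=0$.

**Lemma 2.** There is a coupling of $P_M^\pi$ and $\widehat P$ under which the probability that the two sequences first differ immediately after a $\Lambda$-good prefix is at most $\Lambda\varepsilon_M$. Consequently,

$$\|P_M^\pi-\widehat P\|\le\beta(\Lambda)+\Lambda\varepsilon_M.$$

If all kernels are positive, then also $\|P_M^\pi-\widehat P\|\le\sum_i\max_ht_i(h)$.

*Proof.* Generate both sequences in order, coupling the next values maximally as long as the prefixes agree. The sequences first differ immediately after $h$ with probability at most $\min(Z,\widehat P(h))\,t_i(h)$. For good $h$, this minimum is at most $\Lambda\min(Z,Z')$. A first difference after any other prefix has total probability at most $\beta(\Lambda)$. The last claim follows from $\sum_hZ=1$. ∎

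*Proof of Theorem 2.* In a $\Gamma$-bounded model, the probability of any event under the kernel of $i$ varies with $u$ by at most $1-\Gamma^{-1}\le p_\Gamma$. Lemma 1 gives $t_i(h)\le p_\Gamma\Pr(\mathcal E)$. By domination, this is at most the percolation probability that $i\in\mathcal C_j$ for some $j\in A_i$. Summing over $i$ and using (6) and Lemma 2 proves the first bound. For the second, at most $\Delta^\ell$ paths of length $\ell$ start at $j$, and each is open with probability $p_\Gamma^{\ell+1}$. ∎

### A.3 Averaging over Histories

We now drop all restrictions on the kernels. Choose $\theta>0$, depending only on $\Delta$ and $q$, such that

$$\alpha:=q^{\Delta+1}\big(2^{\Delta+2}\theta\big)^{1/4}\le\frac1{4\Delta^2}.$$

Call $j$ *uncertain* in a configuration $v$ if

$$\theta<P_M(v_j\mid\mathrm{do}(pa_j))<1-\theta.$$

Let $\gamma=(j_0,\dots,j_\ell)$ be an induced path with $j_0\in T$, and let $S_\gamma$ be its set of interior vertices of odd index. This set has $s=\lfloor\ell/2\rfloor$ elements, no two of them adjacent. Call $\gamma$ *bad* in $v$ if at least $s/2$ of them are uncertain. Put

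$$\tau_\ell=\max_{j_0\in T}P(\text{some induced path of length $\ell$ from $j_0$ is bad}).$$

**Lemma 3.** Every SCM with a diagram of degree at most $\Delta$ satisfies

$$\varepsilon_M\le q^m|T|\sum_{\ell\ge r/2}\Big(\Delta^\ell\alpha^{\lfloor\ell/2\rfloor}+b(\ell)\tau_\ell\Big).$$

*Proof.* Fix $i$ and $h$. On $\mathcal E$, a shortest witnessing path $\gamma$ from $A_i$ to $i$ is induced. Its interior vertices are open, precede $i$ and lie outside $A_i$. Its length is at least $r/2$ by (6). We treat bad paths separately.

*Paths that are not bad in $h'$.* For $j\in S_\gamma$, put

$$o_j=\mathbb E\big[K_j(U)K_j(U')-\underline K_j(U,U')\big]\le1,$$

where $U,U'$ are independent copies with the prior law. Let $k=\mathbb EK_j$. If $j$ is not uncertain in $h'$, then $\mathbb E|K_j-k|\le2k(1-k)\le2\theta$, and so $\mathbb E|K_j(U)K_j(U')-k^2|\le4\theta$. Moreover,

$$K_j(u)K_j(u')-\underline K_j(u,u')\le\sum_J\big|K_j(u^J)K_j(u'^J)-k^2\big|,$$

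where $J$ runs over the at most $2^\Delta$ sets of confounders of $j$. Exchanges preserve the prior law of $(U,U')$. Therefore $o_j\le2^{\Delta+2}\theta$.

Let $N$ consist of $S_\gamma$ and its neighbors, so that $|N|\le(\Delta+1)s$. Define

$$R(h)=\mathbb E\prod_{j<i,\ j\notin N}K_j,\qquad R'(h')=\mathbb E\prod_{j<i,\ j\notin N}K_j'.$$

By (5),

$$ZZ'\Pr(S_\gamma\text{ open})=\mathbb E\Big[\prod_{j\in S_\gamma}\big(K_j(U)K_j(U')-\underline K_j\big)\prod_{j<i,\ j\notin S_\gamma}K_j(U)K_j'(U')\Big].$$

Bound the factors indexed by $N\setminus S_\gamma$ by $1$. Each factor indexed by $S_\gamma$ then shares no confounder with any other remaining factor. This gives

$$ZZ'\Pr(S_\gamma\text{ open})\le R(h)R'(h')\prod_{j\in S_\gamma}o_j\le R(h)R'(h')\big(2^{\Delta+2}\theta\big)^{s/2}. \tag{8}$$

Now sum $R(h)$ over the coordinates of $h$ in reverse order. A coordinate outside $N$ contributes a factor $1$, and a coordinate in $N$ contributes at most $q$. Thus $\sum_hR(h)\le q^{|N|}$. Since $\phi_i$ is at most $q^m$-to-one, likewise $\sum_hR'(\phi_i(h))\le q^{m+|N|}$.

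For $x\in[0,1]$ we have $\min(Z,Z')\,x\le\sqrt{ZZ'x}$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_{h:\ \gamma\text{ not bad in }h'}\min(Z,Z')\Pr(S_\gamma\text{ open})\le q^{m+|N|}\big(2^{\Delta+2}\theta\big)^{s/4}\le q^m\alpha^s.$$

At most $|T|\Delta^\ell$ paths of length $\ell$ start in $T$, and a path determines its endpoint $i$. This gives the first term.

*Bad paths.* If some candidate path is bad in $h'$, use $t_i(h)\le1$ and $\min(Z,Z')\le P(h')$. The contribution of $i$ is then at most $q^m\sum_{j_0\in T}\sum_\ell\tau_\ell$, where $\ell\ge\max(r/2,d(j_0,i))$. A given pair $(j_0,\ell)$ occurs for at most $b(\ell)$ variables $i$. This gives the second term. ∎

### A.4 Bad Paths Are Unlikely

Which variables are uncertain depends on the unknown model. We show that the data control $\tau_\ell$ in every compatible model.

*Proof of Theorem 1.* By the choice of $\alpha$, we have $\Delta^\ell\alpha^{\lfloor\ell/2\rfloor}\le2\Delta\,2^{-\ell}$. Also $|T|\le m(\Delta+1)$. By Lemmas 2 and 3, it suffices to show that $b(\ell)\tau_\ell$ decays exponentially, with a rate independent of $m$. All three conditions weaken as $p$ grows, so we may choose $p$ separately in each case and take the smallest.

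*Case (a).* Take $p\le\theta/(\Delta+1)$. For $j\notin T$, neither $j$ nor any of its parents is a treatment. By consistency,

$$P_M\big(V_j=0\mid\mathrm{do}(PA_j=0)\big)\ge P(V_j=0,PA_j=0)\ge1-\theta.$$

An uncertain variable outside $T$ must therefore have a nonzero parent.

Each variable has at most $\Delta$ children. If $\gamma$ is bad, at least $(s/2-|T|)/\Delta$ of the at most $\Delta s$ non-treatment parents of $S_\gamma$ are thus nonzero. A union bound over paths and over sets of parents gives

$$b(\ell)\tau_\ell\le(\Delta+1)^\ell\Delta^\ell\,2^{\Delta s}\,p^{(s/2-|T|)/\Delta}.$$

For a sufficiently small fixed $p$, independent of $m$, this is $O(2^{-\ell})$.

*Case (b).* Fix a set $N$ of variables. Let $\mathcal A$ be the event that there are at least $t$ pairwise non-adjacent uncertain variables that lie in $N$ together with all their neighbors. For $v\in\mathcal A$, bound the other kernels indexed by $N$ by $1$ and factorize as in (8). This gives

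$$P(v)\le(1-\theta)^t\,Q[\mathbf V\setminus N](v). \tag{9}$$

The *pattern* $\omega$ of $v$ records which $j\in N$ have $v_j\ne g_j(v_{<j})$, together with their values. Given $\omega$, each coordinate in $N$ is determined by the earlier coordinates. Summing in reverse order, the total of $Q[\mathbf V\setminus N](v)$ over all $v$ with pattern $\omega$ is at most $1$. By (9),

$$P(\mathcal A\cap\omega)\le\min\{P(\omega),(1-\theta)^t\}\le\sqrt{P(\omega)}\,e^{-\theta t/2}.$$

A pattern with $e$ errors outside $\mathbf X$ has probability at most $p^e$. Summing over patterns,

$$P(\mathcal A)\le(q+1)^m(1+q\sqrt p)^{|N|}e^{-\theta t/2}. \tag{10}$$

Choose an integer $L$ with $\log\bar b(L)\le\theta L/32$. Then choose $p$ with $q\sqrt p\,\bar b(L)\le\theta L/32$.

On a path of length $\ell$ from $j_0$, mark the vertices with indices $0,L,2L,\dots$. There are at most $\bar b(L)^{\ell/L}$ possible sequences of marks. For a fixed sequence, let $N$ be the union of the balls of radius $L$ around the marks. It has at most $(\ell/L+1)\bar b(L)$ elements, and it contains every path with those marks together with the path's neighbors.

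If any such path is bad, then $\mathcal A$ holds with $t=(\ell-1)/4$. Ball sizes are submultiplicative, so $b(\ell)\le\bar b(L)^{\ell/L+1}$. Combining these bounds with (10) gives

$$b(\ell)\tau_\ell=O\big(e^{3\theta\ell/32-\theta\ell/8}\big)=O\big(e^{-\theta\ell/32}\big).$$

*Case (c).* Take $p\le\theta$. Only variables in $T$ can be uncertain, so $\tau_\ell=0$ once $\lfloor\ell/2\rfloor>2|T|$.

In each case $\varepsilon_M\le C\kappa^r$, and Lemma 2 gives (4). ∎

*Proof of Corollary 1.* Let $M^*$ be the given model, and put $\Lambda=2\eta^{-|T|}$. The factors $K_j$ and $K_j'$ of Appendix A.2 differ only on $T$. Hence $P^\pi_{M^*}(h)\le\eta^{-|T|}P(\phi_i(h))$. Every prefix that is not $\Lambda$-good therefore satisfies $P^\pi_{M^*}(h)\le\widehat P(h)/2$.

The minimal such prefixes define disjoint events. Their total probability is $\beta(\Lambda)$ under $\widehat P$, and at most $\beta(\Lambda)/2$ under $P^\pi_{M^*}$.

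Use the coupling of Lemma 2 for $M^*$. If the $\widehat P$-sequence reaches one of these prefixes, then either the other sequence reaches it too, or the two first differ after a good prefix. Thus $\beta(\Lambda)\le\beta(\Lambda)/2+C\Lambda\kappa^r$.

By (4), every compatible model is within $3C\Lambda\kappa^r$ of $\widehat P$. The width is at most twice this. ∎

## B. Local Identifiability

### B.1 The Upper Bound

For $l\notin S$, put $k_S(l)=Q[S\cup\{l\}]/Q[S]$, a function of $v$. It is the average of $K_l$ under the law of $U$ tilted by $\prod_{j\in S}K_j$.

Suppose that some factors at distance at least $t\ge1$ from $l$ are evaluated at other values or replaced by $1$, while $K_l$ and the other factors stay fixed. Lemma 1 applies with $\sup K_l-\inf K_l\le\delta\inf K_l$. The event $\mathcal E$ requires an open path of $t$ steps from $l$, and $p_\Gamma\le2\delta$. Hence

$$\log k_S(l)\text{ changes by at most }\delta(2\Delta\delta)^t. \tag{11}$$

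Let $M$ and $M'$ be $\Gamma$-bounded models with the same data. Fix $i\in D$, and take $B$, $F_0$ and $Z$ as in Definition 4. Give each $l\in B$ the *depth* $a_l=\rho+1-d(i,l)$. Constants in $O(\cdot)$ below depend only on $\Delta$ and $\rho$.

**Lemma 4.** Every set $S$ obtained by reducing $B\setminus Z$ satisfies

$$\max_v\big|\log k^M_{S_{<l}}(l)-\log k^{M'}_{S_{<l}}(l)\big|=O\big(\delta^{\sqrt{a_l}}\big)\quad\text{for all }l\in S. \tag{12}$$

*Proof.* We use induction on the number of deletions, which is at most $|B|\le(\Delta+1)^\rho$.

The data determine $k_{(\mathbf V\setminus Z)_{<l}}(l)$, since it is a conditional probability in the experiment on $Z$. Variables outside $B$ are at distance at least $a_l$ from $l$. Thus (11) gives (12) for $S=B\setminus Z$.

Deleting a component leaves the kernels of the remaining variables unchanged, because $Q$ factorizes over components.

Suppose we delete a variable $j$ with no child in $S$. Only kernels with $l>j$ change. Summing $v_j$ out of $Q[S_{<l}\cup\{l\}]$ and $Q[S_{<l}]$ gives

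$$k_{S_{<l}\setminus\{j\}}(l)=\sum_{v_j}w(v_j)\,k_{S_{<l}}(l),\qquad w(v_j)\propto\prod_{t\in S,\ j\le t<l}k_{S_{<t}}(t), \tag{13}$$

where $w$ is a probability distribution on the values of $j$.

Changing $v_j$ changes only the factor $K_j$ among those indexed by $S$. By (11), for $t>j$ the oscillation of $\log k_{S_{<t}}(t)$ in $v_j$ is $O(\delta^{d(j,t)})$ in each model. Combining this with (12), the difference between the two models has oscillation $O(\delta^{e_t})$, where

$$e_t=\max\{\sqrt{a_t},\,d(j,t)\}.$$

The same holds for $t=j$ by (12) alone. The total variation distance between two distributions is at most the oscillation of their log-ratio. Therefore

$$\|w^M-w^{M'}\|=\sum_tO(\delta^{e_t}).$$

We pass from $M$ to $M'$ in (13) in two steps. Replacing the kernel changes the logarithm by $O(\delta^{\sqrt{a_l}})$. The kernel has relative oscillation $O(\delta^f)$ in $v_j$, where $f=d(j,l)\ge1$. Replacing the weights thus changes the logarithm by $\sum_tO(\delta^{e_t+f})$. Finally,

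$$a_l\le a_t+d(t,j)+f\le e_t^2+e_t+f\le(e_t+f)^2.$$

Each term is therefore $O(\delta^{\sqrt{a_l}})$. ∎

*Proof of Theorem 3(1).* Apply Lemma 4 with $S=F_0$ and $l=i$. By factorization, $k_{(F_0)_{<i}}(i)=k_{(D\cap B)_{<i}}(i)$. By (11), its logarithm is within $O(\delta^{\rho+2})$ of $\log k_{D_{<i}}(i)$. The two models thus differ in $\log k_{D_{<i}}(i)$ by $O(\delta^{\sqrt{\rho+1}})$.

Since $Q[D]=\prod_{i\in D}k_{D_{<i}}(i)$, they differ in $\log Q[D]$ by $O(|D|\delta^{\sqrt{\rho+1}})$, uniformly in $v$. The same bound holds for the total variation distance between their laws of $D$ under $\mathrm{do}(\mathbf x)$. ∎

### B.2 The Lower Bound

We perturb the uniform distribution by parities, in the spirit of Shpitser and Pearl (2006) and Evans (2018). Möbius inversion makes the perturbation invisible to all the experiments at once.

*Proof of Theorem 3(2).* Take $i$, $B$ and $F_0$ for which Definition 4 fails.

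*The obstructions.* Call $F\subseteq B$ an *obstruction* if it is connected, contains $F_0$, and every variable of $F\setminus F_0$ has a child in $F$. For each $Z\in\mathbb Z$ disjoint from $F_0$, reduce $B\setminus Z$ as far as possible without deleting a variable of $F_0$. The result is an obstruction $F_Z\neq F_0$.

No such deletion can remove a variable of an obstruction contained in the current set. Hence $F_Z$ contains every obstruction disjoint from $Z$. In particular it does not depend on the order of deletions, which justifies the greedy test.

Let $\mathcal F$ consist of $F_0$ and the distinct sets $F_Z$. Define $c_{F_0}=1$ and, for the other members,

$$c_F=-\sum_{F'\in\mathcal F,\ F'\subsetneq F}c_{F'}.$$

Then

$$\sum_{F\in\mathcal F:\ F\cap Z=\emptyset}c_F=0\quad(Z\in\mathbb Z),\qquad\sum_{F\in\mathcal F:\ F\subseteq D}c_F=1. \tag{14}$$

Indeed, the first sum is empty if $Z$ meets $F_0$, and otherwise runs over the members contained in $F_Z$. The second contains only $F_0$, because $F_0$ is a component of $D\cap B$.

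*The first sign.* Each variable will be a pair of signs $(s_j,w_j)$. For each $F\in\mathcal F$, choose a spanning tree. For each tree edge $e$, store an independent uniform sign $u_{F,e}$ in a confounder shared by its ends. For each $j\in F\setminus F_0$, choose a child $\mathrm{ch}_F(j)\in F$. Let $s_j$ have conditional mean

$$\sum_{F\ni j}\lambda_{F,j}\prod_{e\ni j}u_{F,e}\prod_{j':\ \mathrm{ch}_F(j')=j}s_{j'}.$$

Put $t=(\delta/(3|\mathcal F|))^{|B|}/\max_F|c_F|$. We can choose coefficients with $|\lambda_{F,j}|\le\delta/(3|\mathcal F|)$ and $\prod_{j\in F}\lambda_{F,j}=tc_F$. Each mean is then at most $\delta/3$ in absolute value, so the kernels are $(1+\delta)$-bounded.

Expand the product of these kernels over a set $S$. Each variable contributes either the constant term or the term of one $F$. A product has nonzero expectation only if each $F$ is chosen by all of its variables or by none. Any two members of $\mathcal F$ intersect, so at most one is chosen. The signs indexed by $F\setminus F_0$ then occur twice and cancel. The c-factor of the first signs is therefore

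$$2^{-|S|}\Big(1+t\prod_{j\in F_0}s_j\sum_{F\subseteq S}c_F\Big).$$

The second model takes all $\lambda_{F,j}=0$. By (14), the first signs have the same law in both models in every available experiment. Under $\mathrm{do}(\mathbf x)$, the mean of $\prod_{j\in F_0}s_j$ is $t$ in the first model and $0$ in the second.

*The second sign.* It remains to carry this difference to $\mathbf Y$. For each $j\in D\setminus\mathbf Y$, choose a child $\mathrm{next}(j)\in D$. Let $\xi_j$ be independent private signs of mean $1/2$. In both models, set

$$w_j=\xi_j\,s_j^{\mathbf 1\{j\in F_0\}}\prod_{j':\ \mathrm{next}(j')=j}w_{j'}.$$

The models remain $(1+\delta)$-bounded and still agree on the data. Under $\mathrm{do}(\mathbf x)$,

$$\prod_{j\in\mathbf Y}w_j=\prod_{j\in F_0}s_j\prod_{j\in D}\xi_j.$$

The two means of this product differ by $2^{-|D|}t$. Some value $\mathbf y$ thus has probabilities differing by at least $4^{-|\mathbf Y|}2^{-|D|}t\ge c\,\delta^{b(\rho)}$. ∎

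## C. Constructions for the Examples

*Proof of Proposition 1.* Let $X=W_0,W_1,\dots,W_r$ be a shortest path from $X$ to one of its children. Let $U_j$ be a confounder of $W_{j-1}$ and $W_j$. These confounders are distinct, since the path is shortest. Make them uniform signs.

Fix $a\in(0,1/2]$ and $\delta\in(0,1)$. Let $k$ be the Bernoulli$(a)$ distribution, and put $\sigma(1)=1$, $\sigma(0)=-1$. Variables off the path are independent with law $k$. On the path, use the kernels

$$K_j(w_j\mid\cdot)=k(w_j)+a\delta\,\sigma(w_j)\,\zeta_j.$$

In the first model, take $\zeta_0=u_1$, $\zeta_j=u_ju_{j+1}$ for $0<j<r$, and $\zeta_r=u_r$. In the second, take $\zeta_0=0$, replace $u_1$ by $1$, and multiply $\zeta_r$ by $a\delta\,\sigma(w_0)/k(w_0)$. This is allowed because $W_r$ is a child of $X$. In both models $|\zeta_j|\le1$.

Expand the product of the kernels. In the first model, only the empty product of the $\zeta_j$ and the full product have nonzero mean. In the second, the same holds with the indices restricted to $j\geq1$. Both give the observational law

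$$\prod_{j=0}^rk(w_j)+(a\delta)^{r+1}\prod_{j=0}^r\sigma(w_j).$$

Under $\mathrm{do}(X=1)$, the first model gives $W_1,\dots,W_r$ the law $\prod_{j\ge1}k(w_j)$. The second adds $\delta(a\delta)^r\prod_{j\ge1}\sigma(w_j)$. The probabilities of the event $\prod_{j\ge1}\sigma(W_j)=1$ therefore differ by $\frac12\delta(2a\delta)^r$.

For part 1, take $a=p/2$ and $\delta=1/2$. Every kernel then gives the value $1$ probability at most $p$, and gives each value probability at least $p/4$. For part 2, take $a=1/2$ and $\delta=(\Gamma-1)/(\Gamma+1)$. ∎

*Proof of Proposition 2.* All variables are signs, and the confounders are uniform. Let the variable $W_e$ on the edge $e=\{z',z''\}$ have conditional mean $\delta u_{z'}u_{z''}$. Put $f(w)=\mathbb E[U_0U_z\mid W=w]$.

Theorem 3 of Abbe et al. (2018) states that, for $\delta<1$ close enough to $1$, the product $U_0U_z$ can be estimated from the edge variables of $\mathbb Z^2$ with an advantage over guessing that stays bounded away from zero as $|z|\to\infty$. By martingale convergence, there is $c'>0$ such that $\mathbb E|f(W)|\ge c'$ for every sufficiently distant $z$ and every sufficiently large box.

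In the first model, give $X$ and $Y$ the conditional means $\delta u_0$ and $\delta u_z$. In the second, fix $u_0=1$, let $X$ be uniform, and give $Y$ the conditional mean $\delta^2xu_z$. Both models are $\Gamma$-bounded with $\Gamma=(1+\delta)/(1-\delta)$.

Reversing all the confounders leaves the conditional law of $W$ unchanged. Both models therefore have the observational law

$$\tfrac14P(w)\big(1+\delta^2xy\,f(w)\big).$$

Under $\mathrm{do}(X=1)$, their laws of $(W,Y)$ are $\frac12P(w)$ and $\frac12P(w)(1+\delta^2yf(w))$. These are at distance $\frac12\delta^2\,\mathbb E|f(W)|\ge\frac12\delta^2c'$. ∎
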